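# On the Necessity of Strict Complementarity and Quadratic Facial Violation for Operator Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Lu and Yang proved that PDHG and ADMM converge locally linearly on a conic program under strict complementarity and quadratic facial violation (QFV). Neither hypothesis mentions the linear constraints. We determine, for an arbitrary closed convex cone, all complementary pairs at which such a constraint-independent guarantee is possible. First, local linear convergence holds for *every* constraint map if and only if both complementary faces satisfy QFV locally and are locally polyhedral. It suffices to test maps with two rows, and one row is not enough. Second, QFV alone is necessary and sufficient for linear convergence from every starting point for *almost every* constraint map. Third, we determine the local rate of ADMM up to a factor independent of the constraints, and exactly for degenerate linear programs. Finally, we extend the criterion to convex composite optimization and obtain a converse to Robinson's error bound: whenever a semialgebraic convex function violates the criterion, some linearly constrained quadratic term makes ADMM converge sublinearly.

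## 1 Introduction

Let $\mathcal K$ be a closed convex cone in an $n$-dimensional Euclidean space $\mathbf E$, and let $A:\mathbf E\to\mathbb R^m$ be linear. We study the conic program
$$\min\ \langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\ x\in\mathcal K \tag{P}$$
and its dual
$$\max\ -\langle b,y\rangle\quad\text{s.t.}\quad s=c+A^\top y\in\mathcal K^*. \tag{D}$$
Their KKT points $z=(x,y)$, which we call solutions, form the zero set $\mathcal Z_\star$ of
$$\mathcal F(x,y)=\big(c+A^\top y+N_{\mathcal K}(x),\ b-Ax\big).$$
Linear convergence of the primal-dual hybrid gradient method (PDHG) and the alternating direction method of multipliers (ADMM) is governed by *metric subregularity* of $\mathcal F$ at a solution $\bar z$. This is the error bound
$$\gamma\operatorname{dist}(z,\mathcal Z_\star)\le\operatorname{dist}(0,\mathcal F(z))\qquad\text{for some }\gamma>0\text{ and all }z\text{ near }\bar z.$$

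Two kinds of structure are known to give this bound whatever $A$ is. The first is polyhedrality: the theorems of Hoffman [7] and Robinson [18] cover every solution of a linear or convex quadratic program. The second is strict complementarity, used for semidefinite programming (SDP) in [8, 10] and for quadratic conic programs in [12]. Ding, Lu and Yang [4] treat arbitrary cones by pairing it with quadratic facial violation (QFV). They also observe that the relative-interior requirement can be dropped for a polyhedral face.

Other results depend on the constraints. They assume nondegeneracy [6], exploit the structure of Boolean moment relaxations [9], or start from primal and dual error bounds for the given problem [13]. In the negative direction, individual examples show that subregularity can fail without strict complementarity or without QFV; see [3, Example 1] and [4, Section 4.2].

The hypotheses of [4] involve only the cone and a *complementary pair*: $\bar x\in\mathcal K$ and $\bar s\in\mathcal K^*$ with $\langle\bar x,\bar s\rangle=0$. Given such a pair, any $A$ and $\bar y$ define a program with solution $\bar z=(\bar x,\bar y)$, by setting
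$$b=A\bar x,\qquad c=\bar s-A^\top\bar y. \tag{1}$$
Every program with a solution arises in this way. We therefore ask:

> *Which complementary pairs guarantee linear convergence regardless of the linear constraints? In particular, what does each of strict complementarity and QFV contribute?*

**Our contribution.** We answer both questions exactly.

- **A characterization for every constraint map.** We prove the following in Theorems 3.1 and 5.1.

  **Theorem (Informal).** *PDHG and ADMM converge locally linearly for every $A$ if and only if both complementary faces satisfy QFV locally and are locally polyhedral. If this fails, it fails for some $A$ with at most two rows.*

  Sufficiency is a modest extension of [4]; the main new content is necessity. For the semidefinite and second-order cones, strict complementarity turns out to be necessary at every pair. For the exponential cone there are exactly three families of exceptions.

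- **A characterization for almost every constraint map.** QFV alone is equivalent to linear convergence from every starting point for almost every $A$ (Theorems 4.1 and 5.1). This covers SDPs with a prescribed optimal pair of any ranks and any number $m\le n$ of constraints.

- **The local rate.** Two angles determine the contraction of ADMM up to an explicit factor that is independent of $A$ (Theorem 5.3).

- **A converse to Robinson's theorem.** The criterion extends to convex functions. There it is necessary even for linear convergence of individual trajectories, each at its own rate (Theorem 6.1).

**Paper organization.** Section 2 gives the definitions and a normal form. Sections 3 and 4 treat every and almost every constraint map. Section 5 turns to the algorithms, Section 6 to composite problems, and Section 7 concludes. Two routine proofs are in Appendix A.

## 2 Preliminaries

In this section, we define the geometric conditions and write the error bound in a form that is symmetric between (P) and (D).

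**Basic notions and notations.** The closed ball of radius $\epsilon$ about the origin is $B_\epsilon$, the indicator of a set $C$ is $\iota_C$, and the polar of a cone $T$ is $T^\circ=-T^*$. For a subspace $L$, the projectors onto $L$ and $L^\perp$ are $\Pi$ and $\Pi^\perp$. The symbol $\asymp$ denotes equality up to positive constant factors. We fix a complementary pair, with faces
$$\mathcal C_{\bar s}=\mathcal K\cap\bar s^\perp,\qquad\mathcal C^*_{\bar x}=\mathcal K^*\cap\bar x^\perp.$$
The data $b,c$ are always given by (1). We allow $m=0$, and no Slater condition is imposed.

**Definition 2.1 (QFV).** The face $\mathcal C_{\bar s}$ has *QFV at* $x_0\in\mathcal C_{\bar s}$, with constant $\kappa>0$, if
$$\operatorname{dist}^2(x,\mathcal C_{\bar s})\le\kappa\langle\bar s,x\rangle\qquad\text{for all }x\in\mathcal K\text{ near }x_0.$$
It has *QFV* if it has QFV at each of its points. By compactness, this is the definition in [4]. The dual face is treated symmetrically.

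A closed convex set is *locally polyhedral* at one of its points if it agrees with a polyhedron near that point.

**Definition 2.2 (QP-like pair).** The pair $(\bar x,\bar s)$ is *QP-like* if

- (primal half) $\mathcal C_{\bar s}$ has QFV at $\bar x$ and is locally polyhedral at $\bar x$;
- (dual half) $\mathcal C^*_{\bar x}$ has QFV at $\bar s$ and is locally polyhedral at $\bar s$.

Strict complementarity means $\bar x\in\operatorname{ri}\mathcal C_{\bar s}$ and $\bar s\in\operatorname{ri}\mathcal C^*_{\bar x}$. It says that both faces are locally affine, so together with QFV it makes the pair QP-like.

**Normal form.** Put $\psi(x)=\langle\bar s,x\rangle+\iota_{\mathcal K}(\bar x+x)$. Its conjugate is $\psi^*(v)=\langle\bar x,\bar s-v\rangle+\iota_{\mathcal K^*}(\bar s-v)$. Both functions are nonnegative and vanish at the origin, with zero sets
$$F=\mathcal C_{\bar s}-\bar x,\qquad G=\bar s-\mathcal C^*_{\bar x}.$$
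The primal half says that $F$ is locally polyhedral at $0$ and that $\psi$ has *quadratic growth* there: $\psi\ge\frac\mu2\operatorname{dist}^2(\cdot,F)$ near $0$ for some $\mu>0$. The dual half says the same of $G$ and $\psi^*$. Everything we prove about $\psi$ holds for any closed convex function with $\psi\ge\psi(0)=0$.

Let $\Gamma$ be the graph of $\partial\psi$, and let $T_F,T_G$ be the closures of $\mathbb R_+F,\mathbb R_+G$. The inequality $\langle x,v\rangle\le\psi(x)+\psi^*(v)$ is an equality exactly on $\Gamma$. Hence $F\times\{0\}$ and $\{0\}\times G$ lie in $\Gamma$, and $T_F\subset T_G^\circ$. Also, for every subspace $L$,
$$S_L:=\Gamma\cap(L\times L^\perp)=(F\cap L)\times(G\cap L^\perp).$$
For $(x,v)\in\Gamma$, define the error and the residual
$$\delta=\operatorname{dist}((x,v),S_L),\qquad r=\big(\|\Pi^\perp x\|^2+\|\Pi v\|^2\big)^{1/2}\le\delta.$$
For $(x_\star,v_\star)\in S_L$, expanding the product and splitting it along $L\oplus L^\perp$ give, respectively,
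$$\langle x-x_\star,v-v_\star\rangle=[\psi(x)-\langle v_\star,x\rangle]+[\psi^*(v)-\langle x_\star,v\rangle], \tag{2}$$
$$\langle x-x_\star,v-v_\star\rangle\le r\,\|(x-x_\star,v-v_\star)\|. \tag{3}$$

We say that $\mathrm{EB}(L)$ holds at a point of $S_L$ if $\delta=O(r)$ on $\Gamma$ near that point. This property is unchanged when $(\psi,L)$ is exchanged with $(\psi^*,L^\perp)$.

**Lemma 2.3.** *The map $\mathcal F$ is metrically subregular at a solution $(x_0,y_0)$ with slack $s_0$ if and only if $\mathrm{EB}(\ker A)$ holds at $(x_0-\bar x,\bar s-s_0)$.*

The proof is in Appendix A.

**Moreau envelope.** Let $\varphi(h)=\min_x\{\psi(x)+\frac12\|h-x\|^2\}$. This convex function has zero set $F$ and a $1$-Lipschitz gradient. Each $h$ splits as $h=x+v$, where $x=\operatorname{prox}_\psi(h)$, $v=\nabla\varphi(h)$ and $(x,v)\in\Gamma$. Moreover,
$$\tfrac12\|v\|^2\le\varphi(h)\le\min\{\psi(h),\tfrac12\operatorname{dist}^2(h,F)\}. \tag{4}$$

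## 3 Metric subregularity for every constraint map

In this section, we prove the main characterization and then evaluate it on the standard cones.

**Theorem 3.1.** *For a complementary pair of any closed convex cone, the following are equivalent.*

1. *The pair is QP-like.*
2. *For every $A$, the map $\mathcal F$ is metrically subregular at $\bar z$.*
3. *For every $A$ with at most two rows, $\mathcal F$ is metrically subregular at $\bar z$.*
4. *There are polyhedral cones $T\subset D$ such that, for all small $d$,*
$$\operatorname{dist}(\bar x+d,\mathcal K)+|\langle\bar s,d\rangle|\ \asymp\ \operatorname{dist}(d,D)+\operatorname{dist}^2(d,T).$$

Condition 4 does not involve the dual cone, and it explains the name. Its right-hand side is a penalty function for the convex quadratic program $\min_{d\in D}\operatorname{dist}^2(d,T)$.

### 3.1 Proof of Theorem 3.1

The proof has three ingredients. An explicit inequality gives sufficiency. Hyperplanes detect a face that is not locally polyhedral. Finally, any failure of either half is visible in a two-dimensional plane.

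For a closed convex cone $T$ and a subspace $L$, let $\theta(T,L)$ be the largest $\theta\in[0,1]$ such that
$$\operatorname{dist}(p,L)\ge\theta\operatorname{dist}(p,T\cap L)\qquad\text{for all }p\in T.$$
By Hoffman's lemma, it is positive when $T$ is polyhedral. Set $\theta_P=\theta(T_F,L)$ and $\theta_D=\theta(T_G,L^\perp)$.

**Proposition 3.2.** *Suppose that $F,G$ agree with $T_F,T_G$ near $0$, and that $\psi,\psi^*$ have quadratic growth at $0$ with constants $\mu_P,\mu_D$. Suppose also that*
$$\alpha:=\min\Big\{\frac{\mu_P\theta_P^2}{1+\mu_P},\ \frac{\mu_D\theta_D^2}{1+\mu_D}\Big\}>0.$$
*Fix $\eta\in(0,1)$. Then all $(x,v)\in\Gamma$ and $(x_\star,v_\star)\in S_L$ close enough to the origin satisfy*
$$\delta^2-r^2\le\frac{1-\alpha}{\alpha}\Big(r^2+\frac2\eta\langle x-x_\star,v-v_\star\rangle\Big). \tag{5}$$
*In particular, $\mathrm{EB}(L)$ holds at the origin.*

*Proof.* We begin with the dilation argument of [4, Section 6.1]. If $v_\star$ is small, then $v_\star/(1-\eta)\in G$, and so $\langle v_\star,x\rangle\le(1-\eta)\psi(x)$. The same applies to $x_\star$. By (2),
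$$\tfrac2\eta\langle x-x_\star,v-v_\star\rangle\ge\mu_P\operatorname{dist}^2(x,T_F)+\mu_D\operatorname{dist}^2(v,T_G). \tag{6}$$

Let $p$ be the projection of $x$ onto $T_F$, and put $\tau=(\theta_P^{-2}-1)^{1/2}$. Pythagoras' theorem gives $\operatorname{dist}(\Pi p,T_F\cap L)\le\tau\|\Pi^\perp p\|$. Therefore
$$\operatorname{dist}(\Pi x,T_F\cap L)\le\tau\|\Pi^\perp x\|+\tau\|\Pi^\perp(x-p)\|+\|\Pi(x-p)\|\le\tau\|\Pi^\perp x\|+\frac{\|x-p\|}{\theta_P}.$$
Since $\tau^2+1/(\mu_P\theta_P^2)\le(1-\alpha)/\alpha$, the Cauchy–Schwarz inequality yields
$$\operatorname{dist}^2(\Pi x,T_F\cap L)\le\frac{1-\alpha}\alpha\big(\|\Pi^\perp x\|^2+\mu_P\operatorname{dist}^2(x,T_F)\big).$$
Add the symmetric bound for $\operatorname{dist}^2(\Pi^\perp v,T_G\cap L^\perp)$. Near the origin the left-hand sides sum to $\delta^2-r^2$, so (6) gives (5).

Finally, take $\eta=\frac12$ and let $(x_\star,v_\star)$ be the point of $S_L$ nearest to $(x,v)$. Then (3), (5) and $r\le\delta$ give $\delta\le5r/\alpha$. ∎

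The next lemma is a local form of a characterization of polyhedra due to Klee [11]. We include its proof.

**Lemma 3.3.** *Let $C\ni0$ be closed and convex, and let $R=\mathbb R_+C$. If $R+\mathbb Rd$ is closed for every $d\in R$, then $C$ is locally polyhedral at $0$.*

*Proof.* We use the identity
$$R+\mathbb Rd=\mathbb R_+(C-td)\qquad\text{whenever }t>0\text{ and }2td\in C. \tag{7}$$
It holds because the convex cone on the right contains both $d$ and $-d$.

We argue by induction on $\dim C$. Taking $d=0$ shows that $R$ is closed. Let $V$ be its lineality space. If $R\ne V$, the pointed cone $R\cap V^\perp$ has a compact base $C'=R\cap H$, where $H$ is an affine subspace and $\dim C'<\dim C$. For every $p\in C'$, the cone
$$\mathbb R_+(C'-p)=(R+\mathbb Rp)\cap(H-p)$$
is closed. By (7), each translate $C'-p$ therefore satisfies the hypothesis of the lemma. So $C'$ is locally polyhedral at all its points. Its extreme points cannot accumulate, and $C'$ is a polytope.

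Whether or not $R=V$, it follows that $R$ is generated by finitely many points of $C$. The convex hull of these points and $0$ lies in $C$ and agrees with $R$ near $0$. ∎

**Lemma 3.4 (Hyperplane test).** *Suppose that for every hyperplane $L\ni0$ we have $\operatorname{dist}(x,F\cap L)=O(\operatorname{dist}(x,L))$ for $x\in F$ near $0$. The constant and the neighborhood may depend on $L$. Then $F$ is locally polyhedral at $0$.*

*Proof.* Write $T=T_F$. For $a\in T^*$, let $R_a=\mathbb R_+(F\cap a^\perp)$. Rescaling the hypothesis for $L=a^\perp$ gives a constant $\kappa$ with
$$\operatorname{dist}(d,R_a)\le\kappa\langle a,d\rangle\qquad\text{for all }d\in T.$$
For $a=0$ this is trivial. In particular, $\operatorname{cl}R_a=T\cap a^\perp$.

Any $w\in\operatorname{cl}(T^*+\mathbb Ra)$ is nonnegative on $R_a$. Hence $\langle w,d\rangle\ge-\kappa\|w\|\langle a,d\rangle$ on $T$, which means $w+\kappa\|w\|a\in T^*$. Thus $T^*+\mathbb Ra$ is closed. By Lemma 3.3, $T^*$ is polyhedral, and so is $T$.

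Every face of $T$ now has the form $T\cap a^\perp=\operatorname{cl}R_a$, so its relative interior lies in $R_a\subset\mathbb R_+F$. These relative interiors cover $T$. Hence $\mathbb R_+F=T$ is polyhedral, and Lemma 3.3 applies to $F$. ∎

**Lemma 3.5 (Flat plane).** *Suppose that the primal half fails. Then there are $d\in\mathbb R_+F$, possibly zero, and a unit vector $e\perp d$ such that, with $L=\operatorname{span}\{d,e\}$:*

*(a) $\langle e,x\rangle\le0$ for all $x\in F\cap L$;*

*(b) $\liminf_{\sigma\downarrow0}\varphi(td+\sigma e)/\sigma^2=0$ for every sufficiently small $t>0$.*

*Moreover, $\mathrm{EB}(L)$ fails at the origin.*

*Proof.* **Failure of local polyhedrality.** Let $R=\mathbb R_+F$. Lemma 3.3 provides $d\in R$ and
$$e\in\operatorname{cl}(R+\mathbb Rd)\setminus(R+\mathbb Rd).$$
After subtracting a multiple of $d$ and rescaling, $e$ is a unit vector orthogonal to $d$. A point violating (a) would put $e$ in $R+\mathbb Rd$. By (7), $e$ is tangent to $F$ at $td$ for small $t>0$. Thus $\operatorname{dist}(td+\sigma e,F)=o(\sigma)$, and (4) gives (b).

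**Failure of growth.** We may now assume that $F$ agrees near $0$ with a polyhedral cone $T\supset F$. Choose $x_k\to0$ with $\psi(x_k)=o(\sigma_k^2)$, where $\sigma_k=\operatorname{dist}(x_k,T)>0$. Write $x_k=p_k+\sigma_ke_k$, with $p_k$ the projection onto $T$.

Along a subsequence, all $p_k$ lie in the relative interior of one face $\Sigma$ of $T$, and $e_k\to e$. Each $e_k$ lies in $T^\circ\cap\Sigma^\perp$, and so does $e$. Take $d\in\operatorname{ri}\Sigma$. Then $e\perp d$ and (a) holds.

For small $t>0$ and large $k$, the point $2td-p_k$ lies in $F$. Its midpoint with $x_k$ is $td+\frac12\sigma_ke_k$. By convexity,
$$\varphi\big(td+\tfrac12\sigma_ke\big)\le\tfrac12\psi(x_k)+\tfrac18\sigma_k^2\|e_k-e\|^2=o(\sigma_k^2).$$
This is (b).

**Failure of the error bound.** Split $h=td+\sigma e$ as $x+v$ with $(x,v)\in\Gamma$. Since $h\in L$, we have $r=\|v\|$. By (4) and (b), this is $o(\sigma)$ along a sequence $\sigma\downarrow0$. By (a), $\delta\ge\sigma-\|v\|$. As $t$ can be arbitrarily small, $\mathrm{EB}(L)$ fails at the origin. ∎

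*Proof of Theorem 3.1.* Proposition 3.2 and Lemma 2.3 give $1\Rightarrow2$, and $2\Rightarrow3$ is trivial.

**Two rows suffice ($3\Rightarrow1$).** By Lemma 2.3, $\mathrm{EB}(L)$ holds at the origin whenever $\operatorname{codim}L\le2$.

First take $L=\mathbf E$, and split a small $h$ as $x+v$ with $(x,v)\in\Gamma$. Here $r=\|v\|$, so (4) gives
$$\operatorname{dist}(h,F)\le\delta+\|v\|=O(\|v\|)=O\big(\sqrt{\psi(h)}\big). \tag{8}$$
This is quadratic growth; the implication goes back to [1]. Next, apply $\mathrm{EB}(L)$ for hyperplanes $L$ to the points $(x,0)$ with $x\in F$. Lemma 3.4 shows that $F$ is locally polyhedral. So the primal half holds.

If the dual half failed, Lemma 3.5 applied to $\psi^*$ would give a subspace $W$ of dimension at most two for which $\mathrm{EB}(W^\perp)$ fails. This is a contradiction.

**The quadratic model ($1\Leftrightarrow4$).** For $0<\epsilon\le1$, define the $\epsilon$-Lipschitz convex function
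$$\psi_\epsilon(d)=\min_x\{\psi(x)+\epsilon\|d-x\|\}=\max_{\|v\|\le\epsilon}\{\langle d,v\rangle-\psi^*(v)\}.$$
Its zero set is $F$, and $\epsilon\psi_1\le\psi_\epsilon\le\psi_1\le\psi$. The first formula also shows that $\psi_1(d)\asymp\operatorname{dist}(\bar x+d,\mathcal K)+|\langle\bar s,d\rangle|$.

Assume condition 1. Take $T=T_F$, $D=T_G^\circ$ and $\epsilon$ small. Restricting the maximum to $v\in G$ gives $\psi_\epsilon\ge\epsilon\operatorname{dist}(\cdot,D)$. The minimizer defining $\psi_1(d)$ satisfies $\|d-x\|\le\|d\|$. So for small $d$, growth of $\psi$ gives $\operatorname{dist}^2(d,T)=O(\psi_1(d))$. This proves the lower estimate.

For $w\in D$ we have $\langle w,v\rangle\le\|w\|\operatorname{dist}(v,G)$, so growth of $\psi^*$ gives $\psi_\epsilon(w)=O(\|w\|^2)$. Now let $d\in D$ be small. The linear system $w\in D$, $d-w\in T$ is feasible. Hoffman's lemma, applied at $w=0$, gives a solution with $\|w\|=O(\operatorname{dist}(d,T))$. Then
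$$\psi_\epsilon(d)\le\tfrac12\psi_\epsilon(2(d-w))+\tfrac12\psi_\epsilon(2w)=O(\operatorname{dist}^2(d,T)).$$
For general small $d$, project onto $D$. This does not increase the distance to $T$, and it changes $\psi_\epsilon$ by at most $\epsilon\operatorname{dist}(d,D)$. Condition 4 follows.

Conversely, assume condition 4. Then $F$ agrees with $T$ near $0$, and $\psi\ge\psi_1$ gives quadratic growth. Near $0$, $\psi$ also dominates a multiple of $\operatorname{dist}(\cdot,D)$, so all small $v\in D^\circ$ lie in $\partial\psi(0)=G$.

Finally, $\psi_1(d)\le C\|d\|^2$ for small $d\in D$. Testing with $d=\operatorname{proj}_D(v)/(2C)$ gives, for small $v$,
$$\psi^*(v)=\psi_1^*(v)\ge\operatorname{dist}^2(v,D^\circ)/(4C).$$
So $G$ agrees with $D^\circ$ near $0$, and the dual half holds. ∎

### 3.2 QP-like pairs of the standard cones

A pair in a product cone is QP-like exactly when each of its components is. The next result therefore classifies the pairs for all products of the cones listed. We use
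$$\mathcal K_{\rm Pow}=\{(u,v,w):u,v\ge0,\ u^pv^{1-p}\ge|w|\},\qquad\mathcal K_{\rm Exp}=\operatorname{cl}\{(u,v,w):v>0,\ v\exp(u/v)\le w\}.$$
The map $\Psi(u,v,w)=(-v,-u,w/\mathrm e)$ sends $\mathcal K_{\rm Exp}$ onto its dual. It sends the flat face $\Lambda=\{(u,0,w):u\le0\le w\}$ onto $\Lambda'=\{(0,v,w):v,w\ge0\}$. Pairs are listed up to positive scaling of each entry.

**Proposition 3.6.** *The QP-like pairs are as follows.*

1. *Polyhedral cones: all complementary pairs.*
2. *$\mathbb S^d_+$ with $d\ge2$, and second-order cones of dimension at least $3$: exactly the strictly complementary pairs.*
3. *$\mathcal K_{\rm Pow}$ with $p\ne\frac12$: the strictly complementary pairs other than $(e_1,e_2)$ and $(e_2,e_1)$.*
4. *$\mathcal K_{\rm Exp}$: the strictly complementary pairs, the pair $(-e_1,e_2)$, and the pairs in $\operatorname{ri}\Lambda\times\{0\}$ and $\{0\}\times\operatorname{ri}\Lambda'$.*

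*Proof.* Item 1 follows from Hoffman's lemma. By [4, Section 3.2], QFV holds for:

- the trivial faces of proper cones;
- all faces of the cones in item 2;
- the non-axis rays of the power cone and its dual;
- both faces of a strictly complementary pair of the exponential cone.

We also use that a set which is locally polyhedral at a relative boundary point has a face of codimension one.

**Semidefinite cone.** Without strict complementarity, $\bar x$ is on the relative boundary of $\mathcal C_{\bar s}\cong\mathbb S^k_+$ for some $k\ge1$. If $k\ge2$, this cone has no face of codimension one. If $k=1$, then $\bar x=0$, and the same argument applies to $\bar s$ in $\mathcal C^*_{\bar x}=\mathbb S^d_+$.

**Second-order and power cones.** All nontrivial faces are rays. So strict complementarity fails only when one entry is zero and the other is a boundary point, where the cone is not locally polyhedral.

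At the power cone pair $(e_1,e_2)$, the points $(1,t^{1/(1-p)},t)$ violate primal QFV if $p>\frac12$. Multiples of $(pt^{1/p},1-p,t)$ violate dual QFV if $p<\frac12$. The pair $(e_2,e_1)$ is symmetric.

**Exponential cone.** If $\bar s=0$, the cone itself must be locally polyhedral at $\bar x$. This means that $\bar x$ is interior or lies in $\operatorname{ri}\Lambda$. In the second case the dual face is $\mathbb R_+e_2$, and it has QFV because $(\bar x,e_2)$ is strictly complementary. The case $\bar x=0$ is symmetric.

With both entries nonzero, strict complementarity fails only at $(-e_1,e_3)$, $(e_3,e_2)$ and $(-e_1,e_2)$. The points $(-1,t,t\exp(-1/t))$ and their images under $\Psi$ violate QFV at the first two pairs. The third has the polyhedral faces $\Lambda$ and $\Lambda'$. On the cone, $u\le v\log(w/v)\le\sqrt{vw}$ when $v>0$. So the squared distance to $\Lambda$ is at most $v(v+w)$. This is primal QFV, and $\Psi$ transfers it to the dual. ∎

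### 3.3 Necessity of two rows in Theorem 3.1

Let $D$ be the three-dimensional second-order cone. Let $Q=\{(\xi,u,w)\in\mathbb R^3\times\mathbb R_+^2:\|\xi\|^2\le2uw\}$, which is self-dual. Take
$$\mathcal K=(D\times\mathbb R^2)\cap Q,\qquad\mathcal K^*=(D\times\{0\})+Q,\qquad\bar x=(0,0,1),\quad\bar s=(0,1,0).$$
The faces are $\mathbb R_+\bar x$ and $D\times\mathbb R_+\times\{0\}$. Both have QFV, by the inequality defining $Q$, and both agree locally with their tangent cones. The second is not locally polyhedral at $\bar s$, so the pair is not QP-like.

However, $\theta(T,\ell)>0$ for every closed convex cone $T$ and every subspace $\ell$ of dimension at most one. Indeed, if unit vectors of $T$ converge to a point of $\ell$, their projections onto $\ell$ eventually lie in $T$. Since $T_F$ is a subspace, Proposition 3.2 gives subregularity for every $A$ with at most one row.

## 4 Metric subregularity for almost every constraint map

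In this section, we show that local polyhedrality, and with it strict complementarity, matters only for a null set of constraints.

**Theorem 4.1.** *For a complementary pair of any closed convex cone, the following are equivalent.*

1. *Both $\mathcal C_{\bar s}$ and $\mathcal C^*_{\bar x}$ have QFV.*
2. *For each $m\in\{0,\dots,n\}$ and Lebesgue-almost every $A$ with $m$ rows, $\mathcal F$ is metrically subregular at every solution.*

*The equivalence also holds locally, with QFV at $\bar x$ and $\bar s$ in condition 1 and subregularity at $\bar z$ in condition 2.*

**Remark 4.2.** This does not follow from genericity of strict complementarity [5], because the optimal pair is prescribed. For example, if $\dim\mathcal C_{\bar s}\le m\le n-\dim\mathcal C^*_{\bar x}$, then $(\bar x,\bar s)$ is the only optimal pair for almost every $A$, whether or not it is strictly complementary. For SDP this range is the nondegenerate case of [6]. The theorem covers every $m$, including the relative boundary points of nontrivial solution sets.

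The proof uses the classical fact that a random subspace almost never touches a convex cone; compare [19].

**Lemma 4.3.** *Let $T$ be a closed convex cone and $0\le k\le n$. Almost every $k$-dimensional subspace $L$ satisfies $L\cap T=\{0\}$ or $L^\perp\cap T^\circ=\{0\}$.*

*Proof.* Assume $0<k<n$. Let $N$ be the set of orthonormal pairs in $T\times T^\circ$. An exceptional $L$ satisfies $x\in L$ and $v\perp L$ for some $(x,v)\in N$.

For $t,t'\in[1,2]$, the projections of $h=tx+t'v$ onto $T$ and $T^\circ$ are $tx$ and $t'v$. So $(x,v,t,t')$ is a Lipschitz function of $h\in B_3$. Counting separated points shows that $N$ has an $\epsilon$-net of size $O(\epsilon^{2-n})$.

For a net point $(x,v)$, the subspaces containing $x$ and orthogonal to $v$ form a compact submanifold of the Grassmannian. Its codimension is
$$k(n-k)-(k-1)(n-k-1)=n-1.$$
These submanifolds are congruent, and every exceptional $L$ is within $O(\epsilon)$ of one of them. The exceptional set thus has measure $O(\epsilon^{2-n}\epsilon^{n-1})$, which tends to zero with $\epsilon$. ∎

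*Proof of Theorem 4.1.* For $2\Rightarrow1$, take $m=0$. The estimate (8) applies near each $p\in F$ for which $\mathrm{EB}(\mathbf E)$ holds at $(p,0)$, and it gives primal QFV. The case $m=n$ gives dual QFV in the same way.

For $1\Rightarrow2$, note that the kernel of a Gaussian matrix is uniformly distributed. Apply Lemma 4.3 to $(T_F,L)$ and to $(T_G,L^\perp)$. For almost every $A$, the subspace $L=\ker A$ falls into one of three cases.

**Case 1: $L^\perp\cap T_F^\circ=\{0\}$.** Since $G\subset T_F^\circ$, we have $S_L=(F\cap L)\times\{0\}$. Fix $(p_0,0)\in S_L$. By separation, $0$ is interior to $F+L$. So there are $\tau>0$ and $R>\|p_0\|$ with
$$\Pi^\perp(F\cap B_R)\supset L^\perp\cap B_\tau.$$

Let $(x,v)\in\Gamma$ be near $(p_0,0)$, so that $\|x\|\le R$ and $r\le\tau/2$. Choose $x'\in F\cap B_R$ with $\langle\Pi^\perp v,x'\rangle=\tau\|\Pi^\perp v\|$. The subgradient inequality gives
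$$0\ge\langle v,x'-x\rangle\ge(\tau-r)\|\Pi^\perp v\|-2Rr.$$
Hence $\|v\|=O(r)$.

Let $p$ be the projection of $x$ onto $F$. Growth at $p_0$ gives $\frac\mu2\|x-p\|^2\le\psi(x)\le\langle v,x-p\rangle$. So $\|x-p\|=O(r)$, and $\beta:=\|\Pi^\perp p\|=O(r)$.

If $\beta>0$, we correct $p$ by a convex combination, as in [17]. Choose $x''\in F\cap B_R$ with $\Pi^\perp x''=-(\tau/\beta)\Pi^\perp p$. Then $(\tau p+\beta x'')/(\tau+\beta)$ lies in $F\cap L$ and is within $2R\beta/\tau$ of $p$. Thus $\delta=O(r)$.

**Case 2: $L\cap T_G^\circ=\{0\}$.** This is Case 1 for $(\psi^*,L^\perp)$.

**Case 3: $L\cap T_F=\{0\}$ and $L^\perp\cap T_G=\{0\}$.** Now $S_L=\{0\}$. By compactness of the unit sphere, $\|x\|=O(\operatorname{dist}(x,T_F)+\|\Pi^\perp x\|)$, and similarly for $v$. Near the origin, growth and (3) give
$$\delta^2=O\big(\psi(x)+\psi^*(v)+r^2\big)=O\big(\langle x,v\rangle+r^2\big)=O(\delta r).$$

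Lemma 2.3 completes the proof. Each case uses growth only at the solution under consideration, which gives the local version as well. ∎

## 5 Linear convergence and the local rate

This section transfers the two characterizations to the algorithms and then estimates the rate of ADMM.

**PDHG and ADMM.** Put $f=\langle c,\cdot\rangle+\iota_{\mathcal K}$ and $g=\iota_{\{b\}}$. The two methods of [4] can be written as
$$x^+=\operatorname{prox}_{\rho f}(x-\rho A^\top y),\qquad y^+=(M+\partial g^*)^{-1}\big(My+A(2x^+-x)\big). \tag{9}$$
PDHG has $M=\rho^{-1}I$ with $\rho\|A\|<1$. ADMM has $M=\rho AA^\top$ with $A$ surjective and any $\rho>0$.

A method converges *linearly on a set* if there are $C$ and $q<1$ such that
$$\operatorname{dist}(z^k,\mathcal Z_\star)\le Cq^k\operatorname{dist}(z^0,\mathcal Z_\star)$$
for all $z^0$ in that set.

**Theorem 5.1.** *For either method, with any admissible $\rho$, the following hold.*

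1. *The pair is QP-like if and only if, for every surjective $A$, the method converges linearly on a neighborhood of $\bar z$.*
2. *Both faces have QFV if and only if, for each $m\le n$ and almost every $A$, the method converges linearly on every bounded set.*

This follows from Theorems 3.1 and 4.1 and the next lemma, since subregularity depends only on $\ker A$. The lemma is essentially known; see [4] for sufficiency and [16] for necessity. Appendix A proves the form we use.

**Lemma 5.2.** *Let $f,g$ be closed, proper and convex, and let $\mathcal F(x,y)=(\partial f(x)+A^\top y,\ \partial g^*(y)-Ax)$ have a zero $\bar z$. Iteration (9) converges linearly near $\bar z$ if and only if $\mathcal F$ is metrically subregular at $\bar z$. It converges linearly on all bounded sets if and only if $\mathcal F$ is metrically subregular at every zero.*

### 5.1 The local rate of ADMM

Use the state $h=(x-\bar x)-\rho A^\top(y-\bar y)$, and let $L=\ker A$. Substituting into (9) shows that ADMM is the Douglas–Rachford map
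$$\mathcal Th=\Pi\operatorname{prox}_{\rho\psi}(h)+\Pi^\perp\big(h-\operatorname{prox}_{\rho\psi}(h)\big).$$
Its fixed point set is $H=(F\cap L)+\rho(G\cap L^\perp)$. Define the local contraction factor
$$q_\star=\limsup_{h\to0,\ h\notin H}\frac{\operatorname{dist}(\mathcal Th,H)}{\operatorname{dist}(h,H)},$$
with $q_\star=0$ if $H$ is a neighborhood of $0$.

**Theorem 5.3.** *Let the pair be QP-like, with QFV constants $\kappa_P$ at $\bar x$ and $\kappa_D$ at $\bar s$. For every surjective $A$ and every $\rho>0$,*
$$\min\Big\{\frac{\theta_P^2}{1+\kappa_P/(2\rho)},\ \frac{\theta_D^2}{1+\rho\kappa_D/2}\Big\}\ \le\ 1-q_\star^2\ \le\ \min\{\theta_P^2,\theta_D^2\}.$$
*If $\mathcal K$ is polyhedral, the right-hand inequality is an equality.*

**Remark 5.4.** For $\rho=\sqrt{\kappa_P/\kappa_D}$, the two bounds differ by the factor $1+\frac12\sqrt{\kappa_P\kappa_D}$. The upper bound does not depend on $\rho$. So this one penalty maximizes $1-q_\star^2$ up to that factor for all $A$ at once.

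When $T_F$ is a subspace, $\theta_P$ is the sine of a Friedrichs angle. The polyhedral equality then matches the known rates for two subspaces [2] and for nondegenerate polyhedral problems [14]. Here it also holds at degenerate solutions.

*Proof of Theorem 5.3.* Replace $\psi$ by $\rho\psi$. The tangent cones are unchanged, and the growth constants become $\mu_P=2\rho/\kappa_P$ and $\mu_D=2/(\rho\kappa_D)$. The claimed lower bound is then the number $\alpha$ of Proposition 3.2.

Split $h=x+v$ with $(x,v)\in\Gamma$. By orthogonality, $\operatorname{dist}^2(\mathcal Th,H)=\delta^2-r^2$. Let $x_\star+v_\star$ be the point of $H$ nearest to $h$. For small $h$, (5) gives
$$\operatorname{dist}^2(h,H)\ge\delta^2+2\langle x-x_\star,v-v_\star\rangle\ge(\delta^2-r^2)\Big(1+\frac{\eta\alpha}{1-\alpha}\Big).$$
Letting $\eta\uparrow1$ yields $q_\star^2\le1-\alpha$.

For the other bound, take a small $h\in F\setminus L$. Then $(x,v)=(h,0)$, $r=\operatorname{dist}(h,L)$ and $\delta=\operatorname{dist}(h,T_F\cap L)\ge\operatorname{dist}(h,H)>0$. The squared contraction ratio is at least $1-r^2/\delta^2$, which is invariant under scaling of $h$. Hence $q_\star^2\ge1-\theta_P^2$. If $F\subset L$, then $\theta_P=1$ and this is trivial. The dual side is symmetric.

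For polyhedral $\mathcal K$, Hoffman's lemma bounds the unsquared distance to each face by a multiple of the inner product. So the local constants $\kappa_P,\kappa_D$ can be taken arbitrarily small. ∎

## 6 Generalization: convex composite optimization

In this section, we consider $\min_x f(x)+g(Ax)$ with $f,g$ closed, proper and convex. For $\bar v\in\partial f(\bar x)$, the normal form is
$$\psi(x)=f(\bar x+x)-f(\bar x)-\langle\bar v,x\rangle,\qquad F=\partial f^*(\bar v)-\bar x,\qquad G=\partial f(\bar x)-\bar v.$$
We call $f$ *QP-like at* $(\bar x,\bar v)$ if both halves hold for $\psi$. The two growth conditions are local versions of the quadratic subdifferential violation of [4] for $f$ and $f^*$.

A *constrained quadratic* is a convex quadratic plus the indicator of an affine set. It is QP-like everywhere, since $\psi$ and $\psi^*$ are then positive semidefinite quadratic forms on subspaces.

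Failure of subregularity rules out only a uniform rate. With a constrained quadratic $g$, we can also rule out linear convergence of individual trajectories. For $A=I$ and $\rho=1$, ADMM in the variable $h=x-y$ reads
$$h^+=h-\operatorname{prox}_f(h)+\operatorname{prox}_g(2\operatorname{prox}_f(h)-h). \tag{10}$$
Let $\Delta_k$ be the distance from $h^k$ to the fixed point set of (10).

**Theorem 6.1.** *The following are equivalent.*

1. *$f$ is QP-like at $(\bar x,\bar v)$.*
2. *Whenever $\bar v=-A^\top\bar y$ and $g$ is QP-like at $(A\bar x,\bar y)$, the map $\mathcal F$ is metrically subregular at $(\bar x,\bar y)$.*
3. *For every constrained quadratic $g$ with $-\bar v\in\partial g(\bar x)$, each trajectory of (10) that starts close enough to $\bar x+\bar v$ satisfies $\Delta_{k+1}\le q\Delta_k$ for large $k$. Here $q<1$ may depend on the trajectory.*

*If these conditions fail and $f$ is semialgebraic, or more generally definable in an o-minimal structure, then some such $g$ has trajectories starting arbitrarily close to $\bar x+\bar v$ with $\Delta_{k+1}/\Delta_k\to1$.*

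**Remark 6.2.** Robinson's theorem [18] gives the KKT error bound whenever $f$ and $g$ are piecewise linear-quadratic. By Theorem 6.1, the functions that are QP-like at every point of $\operatorname{gph}\partial f$ form the largest class that has this property and contains the constrained quadratics. Taking $\bar v=0$, respectively $\bar x=0$, shows that a cone indicator or a norm belongs to this class only if it is polyhedral.

*Proof of Theorem 6.1.* **Sufficiency ($1\Rightarrow2\Rightarrow3$).** The function $f(x)+g(u)$ is QP-like at the product pair. Apply Proposition 3.2 to it, with $L$ the graph of $A$.

Let $z=(x,y)$ be near $(\bar x,\bar y)$. Consider a small element $w=(v+A^\top y,\ u-Ax)$ of $\mathcal F(z)$, where $v\in\partial f(x)$ and $u\in\partial g^*(y)$. After translation, $((x,u),(v,y))$ is a point of $\Gamma$ near the origin. It has $r\le\|w\|$ and $\delta\ge\operatorname{dist}(z,\mathcal Z_\star)$. This proves condition 2. Condition 3 then follows from inequality (13) in Appendix A.

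**Reduction to gradient descent ($3\Rightarrow1$).** Translate $\bar x+\bar v$ to the origin of the $h$-space. Suppose that the primal half fails, and take $d,e,L$ from Lemma 3.5. Choose
$$g(\bar x+x)=-\langle\bar v,x\rangle+\tfrac12\|\Pi^\perp x\|^2.$$
Then (10) becomes $h^+=\Pi\operatorname{prox}_\psi(h)+\frac12\Pi^\perp h$.

If the dual half fails, take $L$ from Lemma 3.5 for $\psi^*$ and choose
$$g(\bar x+x)=-\langle\bar v,x\rangle+\tfrac12\|x\|^2+\iota_{L^\perp}(x).$$
This gives the same iteration with $\psi^*$ in place of $\psi$, so it suffices to treat the first case. On $L$ the iteration is $h^+=h-\Pi\nabla\varphi(h)$, and the fixed point set is $F\cap L$.

**A slow trajectory.** Fix a small $t>0$ such that Lemma 3.5(b) holds and $p=td$ satisfies $2p\in F$. Start at $h^0=p+\sigma_0e$ with $\sigma_0>0$ small; if $d\ne0$, require $\sigma_0\le\|p\|/2$.

Write $h^k=p_k+\sigma_ke$ with $p_k\in\mathbb Rd$. The iteration is nonexpansive and fixes $p$, so $\|p_k-p\|\le\sigma_0$. Hence both $p_k$ and $2p_k-p$ lie in $F$.

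Put $\varphi_k(\sigma)=\varphi(p_k+\sigma e)$, so that $\sigma_{k+1}=\sigma_k-\varphi_k'(\sigma_k)$. Convexity gives $\varphi_k(\sigma)\le\frac12\varphi(p+2\sigma e)$. For $\sigma>0$ it follows that
$$0\le\varphi_k'(\sigma)\le\frac{\varphi_k(2\sigma)}\sigma\le\sigma\,\omega(\sigma),\qquad\omega(\sigma):=\frac{\varphi(p+4\sigma e)}{2\sigma^2}.$$
By Lemma 3.5(b), $\liminf_{\sigma\downarrow0}\omega(\sigma)=0$. Since $\varphi_k'$ is $1$-Lipschitz, the map $\sigma\mapsto\sigma-\varphi_k'(\sigma)$ is nondecreasing. Therefore
$$\sigma_k\ge\sigma>0\quad\Longrightarrow\quad\sigma_{k+1}\ge\sigma(1-\omega(\sigma)). \tag{11}$$
Choosing $\sigma\le\sigma_k$ with $\omega(\sigma)<1$ shows inductively that every $\sigma_k$ is positive. By Lemma 3.5(a), $\Delta_k=\sigma_k$. This tends to zero because the Douglas–Rachford iteration converges.

Now take $\sigma<\sigma_0$ with $\epsilon=\omega(\sigma)$ small, and let $k$ be the first index with $\sigma_k<\sigma$. By (11), $\sigma_k\ge(1-\epsilon)\sigma$. Also $\sigma_k-\sigma_{k+1}\le\varphi_k'(\sigma)\le\epsilon\sigma$. Letting $\sigma$ and $\epsilon$ tend to zero gives $\limsup_k\Delta_{k+1}/\Delta_k=1$. So condition 3 fails.

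If $f$ is definable, so is $\omega$. By the monotonicity theorem [20], $\omega$ then has a limit at $0$, which must be zero. Taking $\sigma=\sigma_k$ in (11) gives $\Delta_{k+1}/\Delta_k\to1$. ∎

## 7 Conclusions

The two hypotheses of [4] have separate roles. QFV is exactly what linear convergence requires for almost every constraint map. Strict complementarity deals with the remaining null set, and the exact requirement there is local polyhedrality of the two faces. Together these conditions say that the problem is locally comparable to a convex quadratic program. Any guarantee of linear convergence, in the sense of Section 5, at other pairs must use information about the constraints.

## Appendix A Proofs of Lemmas 2.3 and 5.2

*Proof of Lemma 2.3.* Translate $\bar z$ to the origin, and let $L=\ker A$. Then $\mathcal F(x,y)=(\partial\psi(x)+A^\top y,-Ax)$, and $(x,y)$ is a solution exactly when $(x,-A^\top y)\in S_L$. Fix a solution $(x_0,y_0)$ in these coordinates and put $v_0=-A^\top y_0$. Let $J$ be the pseudoinverse of $A^\top$, so that $A^\top J=\Pi^\perp$.

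Assume $\mathrm{EB}(L)$ at $(x_0,v_0)$. Let $(x,y)$ be near $(x_0,y_0)$, and let $w=(v+A^\top y,-Ax)$ with $v\in\partial\psi(x)$. Only small $w$ need be considered. Then $(x,v)$ is near $(x_0,v_0)$ and $r=O(\|w\|)$. If $(x_\star,v_\star)$ is the nearest point of $S_L$, then $(x_\star,\ y-J(A^\top y+v_\star))$ is a solution within $O(\|w\|)$ of $(x,y)$.

Conversely, let $(x,v)\in\Gamma$ be near $(x_0,v_0)$, and put $y=y_0-J(v-v_0)$. Then $(\Pi v,-Ax)\in\mathcal F(x,y)$ has norm $O(r)$. Subregularity gives a solution $(x_\star,y_\star)$ within $O(r)$ of $(x,y)$. The point $(x_\star,-A^\top y_\star)\in S_L$ is within $O(r)$ of $(x,v)$. ∎

*Proof of Lemma 5.2.* Write (9) as $z^+=Uz$. As observed in [15],
$$P(z-z^+)\in\mathcal F(z^+),\qquad P=\begin{bmatrix}\rho^{-1}I&-A^\top\\-A&M\end{bmatrix}\succeq0.$$
By monotonicity of $\mathcal F$, the map $U$ is firmly nonexpansive in the seminorm $\|\cdot\|_P$. We also have
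$$\|Uz-Uz'\|\le C_0\|z-z'\|_P,\qquad\|Uz-z\|\le C_0\operatorname{dist}(0,\mathcal F(z)). \tag{12}$$
For PDHG, the first bound holds because $P\succ0$. For ADMM, $Uz$ is a Lipschitz function of $x-\rho A^\top y$, whose norm is $\sqrt\rho\,\|z\|_P$.

For the second bound, let $(w_1,w_2)\in\mathcal F(z)$. Then
$$x=\operatorname{prox}_{\rho f}(x-\rho A^\top y+\rho w_1),\qquad y=(M+\partial g^*)^{-1}(My+Ax+w_2).$$
Compare this with (9), using that both resolvents are Lipschitz.

**Sufficiency.** By (12), $\|z^k-\bar z\|\le C_0\|z^0-\bar z\|_P$ for $k\ge1$. Suppose that subregularity holds with constant $\gamma$ on a ball containing these iterates, and let $\lambda=\|P\|$. Firm nonexpansiveness gives
$$\frac{\gamma^2}\lambda\operatorname{dist}^2(z^{k+1},\mathcal Z_\star)\le\|z^k-z^{k+1}\|_P^2\le\operatorname{dist}_P^2(z^k,\mathcal Z_\star)-\operatorname{dist}_P^2(z^{k+1},\mathcal Z_\star).$$
Since $\operatorname{dist}_P^2\le\lambda\operatorname{dist}^2$, we obtain
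$$(1+\gamma^2/\lambda^2)\operatorname{dist}_P^2(z^{k+1},\mathcal Z_\star)\le\operatorname{dist}_P^2(z^k,\mathcal Z_\star). \tag{13}$$
The last two displays give linear convergence. For iteration (10), $\operatorname{dist}_P(z^k,\mathcal Z_\star)$ equals $\Delta_k$.

If $\mathcal F$ is subregular at every zero, then compactness and closedness of its graph give subregularity on every ball. The argument then applies to every bounded set of starting points.

**Necessity.** Choose $N$ with $Cq^N\le\frac12$. By (12) and nonexpansiveness, every step has length $O(\operatorname{dist}(0,\mathcal F(z^0)))$. Therefore
$$\operatorname{dist}(z^0,\mathcal Z_\star)\le\tfrac12\operatorname{dist}(z^0,\mathcal Z_\star)+O\big(N\operatorname{dist}(0,\mathcal F(z^0))\big)$$
on the set of starting points. This is metric subregularity. ∎
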